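\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\MinSeed}{\mbox{\sf MinSeed-PCG}}
\newcommand{\CompProb}{\mbox{\sf CompProb}}

\begin{document}

\title{A Short Proof of the Approximation Bound for Seed Minimization with Probabilistic Coverage Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A campaign in a social network often succeeds only if its audience passes a certain size. {\em Seed minimization with probabilistic coverage guarantee (SM-PCG)} asks for the fewest initial users who achieve this with a prescribed probability. Zhang, Chen, Sun, Wang and Zhang bound the output of a greedy algorithm for SM-PCG by a logarithmic multiple of the optimum plus an additive error, even when expected coverage is only estimated. We prove their theorem by applying one linear recurrence twice. The proof needs no auxiliary covering theorem, and it gives a slightly better bound under a weaker accuracy requirement. It also covers a range of parameters in which one step of the original argument fails.
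\end{abstract}

\section{Introduction}

A company that wants its product to become a trending topic can recruit a few users and rely on word of mouth for the rest. Every recruit has a cost, and the topic trends only if enough people take it up. Since the spread is random, the company needs to control the chance of reaching that many people, which the average audience does not determine.

Zhang et al.~\cite{zhang} formalize this task as {\em seed minimization with probabilistic coverage guarantee (SM-PCG)}: find a smallest seed set that activates at least $\eta$ target nodes with probability at least $P$. The success probability is not submodular. Their algorithm therefore selects seeds greedily by estimated {\em expected} coverage, and consults the success probability only to decide when to stop. Their main theorem \cite[Theorem~5]{zhang} gives this algorithm a logarithmic ratio, together with an additive error that is small when coverage is concentrated.

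The original proof has two layers. The first and longer one is a covering theorem for the greedy algorithm with estimated values \cite[Theorem~3]{zhang}. The second applies that theorem at a shifted threshold and bounds the distance between two hitting times. Both layers convert back and forth between true and estimated values, and most of their several pages go into the resulting error terms.

In this paper, we use the estimates only once, to compare the chosen node with its competitors, and work with true values from then on. We cut the run of the algorithm at a time fixed in advance. Before the cut, comparison with the optimal seed set shows that the shortfall decays geometrically. After the cut, comparison with the nodes {\em not yet selected} gives a product that telescopes, so the shortfall decays linearly. Substituting the first bound into the second proves the theorem.

In summary, we give (a) a proof of the full theorem consisting of one short lemma and two applications of it; (b) a slightly sharper bound, with explicit dependence on the estimation error; and (c) a treatment of the case where expected coverage far exceeds $\eta$ before the algorithm stops, which the original calculation misses.

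\subsection{Related Work}

Nemhauser et al.~\cite{nwf} introduce the geometric-decay analysis of the greedy algorithm for monotone submodular functions, and Wolsey~\cite{wolsey} treats the covering problem. Kempe et al.~\cite{kempe} bring submodularity to influence diffusion. Goyal et al.~\cite{goyal} obtain a bicriteria bound for seed minimization with {\em expected} coverage guarantee (SM-ECG), on which Zhang et al.\ build.

The greedy algorithm with multiplicative errors is analyzed, for maximization, by Chen et al.~\cite{book} and by Horel and Singer~\cite{horel}. The one-step inequality behind our lemma is essentially the one in the proof of \cite[Theorem~5]{horel}, and we reprove it. For exact values, our telescoping bound is the folklore fact that the greedy value is concave in the number of steps. The idea of comparing first with the optimum and then with the whole node set is due to Zhang et al. Our contribution is the way these ingredients are combined, and in particular the observation that the telescoping bound leaves enough room to absorb the estimation error.

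Several later papers study neighboring questions. Han et al.~\cite{han} solve SM-ECG with $\lceil\ln\frac{\eta n}{n-\eta}\rceil\,\mathrm{OPT}+2$ seeds when all $n$ nodes are targets, using an estimator that is itself submodular. Crawford et al.~\cite{crawford} allow non-submodular estimators, and use a charging argument to prove bicriteria ratios that depend on the marginal gains of the run. Feng et al.~\cite{feng}, whose work we know only in summary, design different algorithms for a minimum-cost version of SM-PCG, again through the expected-coverage problem. We are not aware of a proof of the theorem of Zhang et al., for arbitrary estimators, other than their own.

Section~\ref{sec:model} recalls the problem and Section~\ref{sec:tools} proves the lemma. Section~\ref{sec:algo} proves the main theorem. For completeness, the end of that section and Section~\ref{sec:bip} rederive the bounds of~\cite{zhang} on the additive error. Section~\ref{sec:future} lists two questions. The appendix shows that the covering theorem we bypass also follows from the lemma.

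\section{Model and Problem}\label{sec:model}

Let $G=(V,E)$ be a directed graph on $n$ nodes, with a probability $p_{u,v}$ on each edge. In the {\em independent cascade (IC) model}, the nodes of a seed set $S$ start out active. Every node $u$ that becomes active makes one attempt on each inactive out-neighbor $v$, and succeeds independently with probability $p_{u,v}$. Fix a target set $U\subseteq V$ of size $m$. The {\em influence coverage} $\Inf(S)$ is the number of nodes of $U$ that are eventually active.

\begin{definition}[SM-PCG \cite{zhang}]
Given $G$, the edge probabilities, $U$, a threshold $\eta$ with $1\le\eta<m$,\footnote{The threshold counts nodes, and $\eta\ge1$ is implicit in~\cite{zhang}, whose bound tends to $-\infty$ as $\eta\to0$. We do not need $\eta$ to be an integer.} and $P\in(0,1)$, find a smallest set $S^*\subseteq V$ with $\Pr(\Inf(S^*)\ge\eta)\ge P$.
\end{definition}

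\section{Useful Results and Tools}\label{sec:tools}

A function $f:2^V\to\mathbb{R}_{\ge0}$ is {\em monotone} if adding nodes never decreases it. It is {\em submodular} if the gain $f(S\cup\{v\})-f(S)$ never increases as $S\subseteq V\setminus\{v\}$ grows. For a function with both properties, adding the nodes of $T\setminus S$ one at a time gives
\begin{equation}\label{eq:sub}
f(T)\le f(S\cup T)\le f(S)+\sum_{v\in T\setminus S}\bigl(f(S\cup\{v\})-f(S)\bigr).
\end{equation}

Let $\hat f$ be a {\em $\gamma$-multiplicative error estimation} of $f$, meaning that $|\hat f(S)-f(S)|\le\gamma f(S)$ for all $S$. Nothing else is assumed about $\hat f$. The {\em greedy sequence} $\emptyset=S_0\subset S_1\subset\dots\subset S_n=V$ is obtained by adding to $S_i$ a node $v\notin S_i$ that maximizes $\hat f(S_i\cup\{v\})$, with ties broken arbitrarily.

\begin{lemma}\label{lem:main}
Let $f$ be nonnegative, monotone and submodular, and let $0\le\gamma\le1/3$. Take $T\subseteq V$, a number $\theta\le f(T)$, and integers $s,\ell\ge0$ with $s+\ell\le n$. If $r_i\ge\max\{1,|T\setminus S_i|\}$ for $s\le i<s+\ell$, then
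\[
\theta-f(S_{s+\ell})\le\bigl(\theta-f(S_s)\bigr)\prod_{i=s}^{s+\ell-1}\Bigl(1-\frac1{r_i}\Bigr)+3\gamma\ell\,f(S_{s+\ell}).
\]
\end{lemma}

\begin{proof}
For every $v\notin S_i$ we have $\hat f(S_i\cup\{v\})\le\hat f(S_{i+1})$, and so
\[
f(S_i\cup\{v\})\le\frac{1+\gamma}{1-\gamma}\,f(S_{i+1})\le(1+3\gamma)f(S_{i+1}).
\]
Thus \eqref{eq:sub} gives $\theta-f(S_i)\le r_i\bigl((1+3\gamma)f(S_{i+1})-f(S_i)\bigr)$, that is,
\[
\theta-f(S_{i+1})\le\Bigl(1-\frac1{r_i}\Bigr)\bigl(\theta-f(S_i)\bigr)+3\gamma f(S_{i+1}).
\]
Iterating this proves the lemma, because each factor $1-1/r_i$ lies in $[0,1]$ and each of the $\ell$ error terms is at most $3\gamma f(S_{s+\ell})$. \qed
\end{proof}

The following standard inequalities are not needed for the main theorem. We use them afterwards to estimate its additive error. For $x>0$, {\em Chebyshev's inequality} bounds each of $\Pr(X-\mathbb{E}X\ge x)$ and $\Pr(\mathbb{E}X-X\ge x)$ by $\Var(X)/x^2$. If $X$ is a sum of $m$ independent variables with values in $[0,1]$, {\em Hoeffding's inequality}~\cite{hoeffding} bounds each of them by $e^{-2x^2/m}$.

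\section{Approximation Algorithm}\label{sec:algo}

Now let $f(S)=\mathbb{E}[\Inf(S)]$, so that $f(\emptyset)=0$ and $f(V)=m$. This function is monotone and submodular~\cite{kempe}. Indeed, $\Inf(S)$ is distributed as the number of targets reachable from $S$ when each edge $(u,v)$ is kept independently with probability $p_{u,v}$, so $f$ is an average of coverage functions. This section applies equally to any other diffusion model in which $f$ has these properties.

\begin{algorithm}[ht]
\caption{$\MinSeed[\varepsilon]$ of Zhang et al., where $0\le\varepsilon<(1-P)/2$}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{$i=1$ to $n$}
  \STATE compute the next set $S_i$ of the greedy sequence for $\hat f$
  \IF{$\CompProb(S_i)\ge P+\varepsilon$}
    \RETURN $S_i$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, $\CompProb(S)$ evaluates $\Pr(\Inf(S)\ge\eta)$, either exactly, or by Monte Carlo simulation, or by any method with error at most $\varepsilon$. In each case a set that covers $U$ with probability one passes the test, so the algorithm returns some set $S_a$, of size $a$. Following~\cite{zhang}, put
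\[
c=\max\{\eta-f(S^*),0\},\qquad c'=\max\{f(S_{a-1})-\eta,0\}.
\]
We have $\eta+c'<m$, since the algorithm would have stopped earlier if $f(S_{a-1})=m$.

\begin{theorem}\label{thm:main}
Let $\hat f$ be a $\gamma$-multiplicative error estimation of $f$. If $0\le\gamma\le\frac1{6n}$, then
\begin{equation}\label{eq:new}
|S_a|\le\left\lceil\ln\frac{\eta n}{m-\eta}\right\rceil|S^*|+\frac{(c+c'+6\gamma\eta n)\,n}{m-(\eta+c')}+2.
\end{equation}
In particular, if $0\le\varepsilon_0\le1$ and $0\le\gamma\le\frac{\varepsilon_0(m-(\eta+c'))^2}{8mn(m+\eta n)}$, then
\begin{equation}\label{eq:old}
|S_a|\le\left\lceil\ln\frac{(1+\varepsilon_0)\eta n}{m-\eta}\right\rceil|S^*|+\frac{(c+c')\,n}{m-(\eta+c')}+3+\varepsilon_0.
\end{equation}
\end{theorem}

The second statement is \cite[Theorem~5]{zhang}. The first shows that the estimation error need not enter the multiplicative ratio, and that the constant $3$ can be lowered to $2$.

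\begin{proof}
Put
\[
k=|S^*|,\qquad d=\frac{m-\eta}{n},\qquad t=k\left\lceil\ln\frac{\eta}{d}\right\rceil.
\]
Both $k$ and $t$ are positive, as $d<1\le\eta$. Write $a-1=t+j$. We may assume $j\ge2$, since otherwise $a\le t+2$ and \eqref{eq:new} holds.

Apply Lemma~\ref{lem:main} to the first $t$ steps, with $T=S^*$, $\theta=\eta-c$ and $r_i=k$. The product is $(1-1/k)^t\le e^{-t/k}\le d/\eta$, so $\eta-c-f(S_t)\le d+3\gamma nf(S_t)$. Hence
\begin{equation}\label{eq:first}
\eta-f(S_t)\le c+d+3\gamma\eta n,
\end{equation}
the case $f(S_t)>\eta$ being trivial.

Apply Lemma~\ref{lem:main} to the next $j$ steps, with $T=V$, $\theta=m$ and $r_i=n-i$. The product telescopes to $1-\frac{j}{n-t}\le1-\frac jn$. Since $m=\eta+nd$ and $f(S_{a-1})\le\eta+c'$,
\begin{align*}
nd-c'\le m-f(S_{a-1})
&\le\Bigl(1-\frac jn\Bigr)\bigl(m-f(S_t)\bigr)+3\gamma j(\eta+c')\\
&\le(n-j)d+c+d+6\gamma\eta n+3\gamma jc' \qquad\mbox{(by \eqref{eq:first} and $j\le n$).}
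\end{align*}
That is,
\begin{equation}\label{eq:second}
(j-1)d\le c+c'+6\gamma\eta n+3\gamma jc'.
\end{equation}
As $3\gamma j\le\frac{j}{2n}\le\frac{j-1}{n}$, moving the last term to the left gives
\[
(j-1)\,\frac{m-(\eta+c')}{n}\le c+c'+6\gamma\eta n.
\]
This is \eqref{eq:new}, because $a=t+(j-1)+2$.

Finally, since $m-(\eta+c')\le m$, the hypothesis of \eqref{eq:old} implies both $\gamma\le\frac1{8n}$ and $8\gamma\eta n^2\le\varepsilon_0(m-(\eta+c'))$. So \eqref{eq:old} follows from \eqref{eq:new}. \qed
\end{proof}

When $\gamma=0$, inequality \eqref{eq:second} gives the bound with the larger denominator $m-\eta$. The room between the two denominators is what pays for the error term $3\gamma jc'$.

That term needs care when $c'$ is much larger than $\eta$. The proof in~\cite{zhang} compares two upper bounds on $\gamma$, and for $\varepsilon_0>0$ the comparison amounts to
\[
3(\eta+c')\bigl((c+c')n+\varepsilon_0(m-\eta-c')\bigr)\le8m(m+\eta n).
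\]
This can fail. Take a directed cycle with all edge probabilities $p=1-1/n$, and let $U=V$, $\eta=2$, $p<P<1$ and $\varepsilon=0$, with $\CompProb$ exact. Then $a=2$ and $f(S_1)=n(1-p^n)\ge n/2$. The left side has order $n^3$, while the right side is $24n^2$. Theorem~\ref{thm:main} shows that the statement in~\cite{zhang} is nevertheless correct in all cases.

We turn to the size of $c$ and $c'$. The next result and its argument are those of \cite[Theorem~6]{zhang}.

\begin{theorem}\label{thm:var}
We have $c\le\sqrt{\Var(\Inf(S^*))/P}$. Suppose that $\varepsilon>0$ and that $\CompProb$ reports the success frequency in $R\ge\ln(2n^2)/(2\varepsilon^2)$ fresh simulations. Then, with probability at least $1-1/n$,
\[
\Pr(\Inf(S_a)\ge\eta)\ge P\qquad\mbox{and}\qquad c'\le\sqrt{\frac{\Var(\Inf(S_{a-1}))}{1-P-2\varepsilon}}.
\]
\end{theorem}

\begin{proof}
If $c>0$, then $\eta=f(S^*)+c$, so
\begin{equation}\label{eq:tail1}
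P\le\Pr\bigl(\Inf(S^*)-f(S^*)\ge c\bigr).
\end{equation}
By Hoeffding's inequality, a call to $\CompProb$ errs by more than $\varepsilon$ with probability at most $2e^{-2R\varepsilon^2}\le n^{-2}$. So with probability at least $1-1/n$ no call does. In that event $S_a$ succeeds with probability at least $P$, and $S_{a-1}$ with probability less than $P+2\varepsilon$. If $c'>0$, then $\eta=f(S_{a-1})-c'$, so
\begin{equation}\label{eq:tail2}
1-P-2\varepsilon\le\Pr\bigl(f(S_{a-1})-\Inf(S_{a-1})\ge c'\bigr).
\end{equation}
Now apply Chebyshev's inequality to \eqref{eq:tail1} and \eqref{eq:tail2}. \qed
\end{proof}

\section{Results on Bipartite Graphs}\label{sec:bip}

Suppose that every edge goes from $V\setminus U$ to $U$. For a fixed seed set, the targets are then activated independently, with explicit probabilities. Both $f(S)$ and, by convolution, the distribution of $\Inf(S)$ can be computed exactly, so we take $\gamma=\varepsilon=0$. As in~\cite{zhang}, independence controls the additive error.

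\begin{corollary}
On such a graph, $\MinSeed[0]$ returns a feasible set, and
\[
c\le\sqrt{\frac m2\ln\frac1P},\qquad c'\le\sqrt{\frac m2\ln\frac1{1-P}}.
\]
If $P$ and $\beta<1$ are constants and $\eta\le\beta m$, then $|S_a|\le(\ln n+O(1))|S^*|+O(n/\sqrt m)$.
\end{corollary}

\begin{proof}
The test is exact, so $S_a$ is feasible, and \eqref{eq:tail1} and \eqref{eq:tail2} hold with $\varepsilon=0$ whenever $c>0$ and $c'>0$, respectively. Hoeffding's inequality gives the bounds on $c$ and $c'$. By \eqref{eq:second} with $\gamma=0$, the additive error is at most $(c+c')n/(m-\eta)+2=O(n/\sqrt m)$. The ratio is at most $\lceil\ln\frac{\beta n}{1-\beta}\rceil$. \qed
\end{proof}

\section{Future Work}\label{sec:future}

When $\eta$ and $m-(\eta+c')$ are both of order $m$, inequality \eqref{eq:new} charges $O(\gamma n^2)$ extra seeds to the estimation error. It would be useful to know how far this can be reduced when the errors come from independent samples. Another question is whether an equally short argument handles nodes of unequal cost, with the total cost of the unselected nodes in place of $n-i$.

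\appendix
\section*{Appendix: Expected Coverage Guarantee}

The covering theorem \cite[Theorem~3]{zhang} was not used above. It follows from the same two applications of Lemma~\ref{lem:main}, the second now lasting a single step.

\begin{theorem}
Let $f$ be any nonnegative monotone submodular function on the subsets of an $n$-element set $V$. Let $0<\eta<m:=f(V)$, and let $k$ be the least size of a set of value at least $\eta$. Let $0\le\varepsilon_0\le1$, and let $\hat f$ be a $\gamma$-multiplicative error estimation of $f$ with $0\le\gamma\le\frac{\varepsilon_0(m-\eta)}{8n(m+\eta n)}$. Then some greedy set passes the test $\hat f(S)\ge(1+\gamma)\eta$. The first such set satisfies $f(S)\ge\eta$ and $|S|\le\alpha k+1$, where $\alpha=\max\bigl\{0,\bigl\lceil\ln\frac{(1+\varepsilon_0)\eta n}{m-\eta}\bigr\rceil\bigr\}$.
\end{theorem}

\begin{proof}
Put $d=(m-\eta)/n$, $t=\alpha k$ and $\eta'=(1+3\gamma)\eta$. The hypothesis reads $8\gamma(m+\eta n)\le\varepsilon_0d$. It implies $\gamma\le1/8$ and $3\gamma\eta n\le d$, whence $\eta'\le m$ and $n\eta'\le m+\eta n$. A set that passes the test has value at least $\eta$. Every set of value at least $\eta'$ passes, including $S_n=V$. So the theorem can fail only if $t+2\le n$ and $f(S_{t+1})<\eta'$, which we now assume.

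Lemma~\ref{lem:main}, with $T$ an optimal set, $\theta=\eta$ and $r_i=k$, gives $\eta-f(S_t)\le\frac d{1+\varepsilon_0}+3\gamma t\eta'$. (This is trivial if $k=0$.) One more step, with $T=V$, $\theta=m$ and $r_t=n$, gives
\[
nd-3\gamma\eta<m-f(S_{t+1})\le(n-1)d+\frac d{1+\varepsilon_0}+3\gamma(t+1)\eta'.
\]
Therefore $\frac12\varepsilon_0d\le d-\frac d{1+\varepsilon_0}<3\gamma n\eta'\le\frac38\varepsilon_0d$, a contradiction. \qed
\end{proof}

\end{document}
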